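# A Short Proof of Conservative False Discovery Rate Estimation for the Markov Random Field Rule

Claude

*Autonomous unpublished manuscript*

***Abstract*—Voxelwise studies of magnetic resonance images are commonly thresholded by means of the false discovery rate (FDR). Nguyen, McLachlan, Cherbuin, and Janke proposed a rejection rule that combines the local FDR with a Markov random field. Their main result concerns fixed thresholds, known parameters, boundedly dependent voxels, and rejection probabilities that are constant and positive. It states that the marginal FDR and the FDR agree asymptotically and that, under a coherency assumption, the average local FDR of the rejected voxels converges to an upper bound for the marginal FDR. We obtain both limits from one mean-square inequality, whose proof consists of a covariance count and an algebraic identity. The argument gives explicit finite-sample bounds and also covers the noncontextual rule. With bounded dependence, the constancy assumptions can be replaced by the requirement that the expected number of rejections diverge.**

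***Index Terms*—False discovery rate, Local dependence, Markov random field, Mixture model, Ratio estimator**

## I. INTRODUCTION

A magnetic resonance imaging study may test a hypothesis at each of a million or more voxels. The false discovery rate (FDR) of [1] is a standard error criterion on this scale (e.g. [2]), and several procedures use the positions of the voxels when controlling it (e.g. [3], [4]).

The MRF-FDR method of Nguyen, McLachlan, Cherbuin, and Janke [4] adds a Markov random field (MRF) condition to the mixture model rule of [5] and [6]. Its main justification is the pair of Theorems 3 and 4 of [4], which say that, under limited dependence and spatial coherency, the FDR is estimated conservatively in the limit. Theorems 1 and 2 of [4] are the noncontextual versions. The estimator is treated there by a law of large numbers and continuous mapping. The FDR is compared with the marginal FDR (mFDR) by a bivariate Taylor expansion with integral remainder.

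Shorter ways of making the latter comparison are known. One can find the limit of the false discovery proportion and apply dominated convergence (cf. [7]). One can also bound the difference by the coefficient of variation of the number of rejections (cf. [8], [9]), an idea that goes back to the ratio estimators of [10]. The shortest complete proof that we can assemble from this literature therefore has three stages: a variance bound, a limit argument for the estimator, and a further argument for the FDR.

In this article, the last two stages are replaced by one identity. The estimator and the false discovery proportion are both averages of $[0,1]$-valued weights over the rejected voxels. The error of any such average is, up to a deterministic factor, a convex combination of two centered sums. Squaring this identity gives both limits at once. No law of large numbers, continuous mapping, dominated convergence, or Taylor expansion is invoked, and the event of no rejections needs no separate estimate.

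The ingredients are elementary and have precedents. The variance bound is standard (cf. Chapter 4 of [11]). The identity is a symmetric arrangement of the ratio decomposition that underlies [10], and we claim no novelty for it. The closest earlier work on moments of ratios is [12], which extends ideas of Collomb and allows unbounded weights at the cost of higher moment assumptions. Our contribution is the reduction of all four theorems of [4] to a single short lemma.

As in those theorems, the thresholds are fixed and the parameters are known. We do not treat the plug-in estimators of Theorems 5 and 6 of [4], or thresholds selected from the data.

## II. NONCONTEXTUAL FDR CONTROL

At voxel $i=1,\dots,n$, let $Z_i$ be the z-score, and let $H_i$ equal $0$ if the null hypothesis holds and $1$ if it does not. In [4], $Z_i$ follows a two-component normal mixture. We use only the fact that its local FDR $\tau$ satisfies

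$$\tau(Z_i)=\mathbb{P}(H_i=0\mid Z_i).$$

Given rejection indicators $r_i\in\{0,1\}$, put

$$N_R=\sum_{i=1}^n r_i,\qquad N_{01}=\sum_{i=1}^n r_i(1-H_i),\qquad m=\mathbb{E}N_R .$$

With the convention $0/0=0$, the two error rates are

$$\mathrm{FDR}=\mathbb{E}\left(\frac{N_{01}}{N_R}\right),\qquad m\mathrm{FDR}=\frac{\mathbb{E}N_{01}}{m}.$$

We say that random elements $U_1,\dots,U_n$ have *$\nu$-limited dependence* if, for each $i$, there are at most $\nu$ indices $i'\neq i$ for which $U_i$ and $U_{i'}$ are not independent. This is a condition on pairs only, and it is inherited by functions of the individual $U_i$.

### A. Rejection Rule

For a threshold $c_1$, the noncontextual rule and its estimator are

$$r_i=I\{\tau(Z_i)\le c_1\},\qquad \overline{m\mathrm{FDR}}=\frac{\sum_{i} r_i\tau(Z_i)}{N_R}. \tag{1}$$

### B. Theoretical Justification

**Theorem 1.** *For rule (1), suppose that the pairs $(Z_i,H_i)$ have $\nu$-limited dependence and that $m>0$. Then*

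$$\mathbb{E}\big(\overline{m\mathrm{FDR}}-m\mathrm{FDR}\big)^2\le\frac{\nu+1}{m}
\qquad\text{and}\qquad
(m\mathrm{FDR}-\mathrm{FDR})^2\le\frac{\nu+1}{m}.$$

In Theorems 1 and 2 of [4], $\nu$ is fixed and $\mathbb{P}(r_i=1)$ is a constant $p>0$. Hence $m=np$, both bounds tend to zero, and those theorems follow. The proofs of all our numbered results are in Appendix A.

## III. SPATIAL FDR CONTROL

### A. Rejection Rule

Let $T_i=I\{\tau(Z_i)<1/2\}$. Write $T_{(i)}$ for the values of this indicator at the neighbors of voxel $i$, write $\eta(T_{(i)})$ for their mean, and put $Z_{(i)}=(Z_i,T_{(i)})$. The MRF of [4], with parameters $a$ and $b$, assigns to $T_i=0$ the conditional probability

$$\xi(T_{(i)})=\frac{1}{1+\exp\{a+b\,\eta(T_{(i)})\}}. \tag{2}$$

For thresholds $0<c_1,c_2\le1$, the spatial rule is

$$r_i=I\{\tau(Z_i)\le c_1,\ \xi(T_{(i)})\le c_2\}. \tag{3}$$

Its estimator, and the target of that estimator, are

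$$\overline{m\mathrm{FDR}}{}'=\frac{\sum_i r_i\tau(Z_i)}{N_R},\qquad
m\mathrm{FDR}'=\frac{\mathbb{E}\sum_i r_i\tau(Z_i)}{m}.$$

The coherency assumption of [4] compares

$$\gamma_{1i}=\mathbb{P}(H_i=0\mid r_i=1)\qquad\text{with}\qquad \gamma_{2i}=\tau(Z_i).$$

### B. Theoretical Justification

**Theorem 2.** *For rule (3), suppose that the pairs $(Z_{(i)},H_i)$ have $\nu$-limited dependence and that $m>0$. Then*

$$\mathbb{E}\big(\overline{m\mathrm{FDR}}{}'-m\mathrm{FDR}'\big)^2\le\frac{\nu+1}{m} \tag{4}$$

*and*

$$(m\mathrm{FDR}-\mathrm{FDR})^2\le\frac{\nu+1}{m}. \tag{5}$$

*If, in addition, $\gamma_{1i}\le\gamma_{2i}$ almost surely on $\{r_i=1\}$ for every $i$, then $m\mathrm{FDR}'\ge m\mathrm{FDR}$.*

Under the hypotheses of Theorems 3 and 4 of [4], $\nu$ is fixed, $m=np$ with $p>0$, and $m\mathrm{FDR}'$ does not depend on $n$. Since mean-square convergence implies convergence in probability, Theorem 2 gives

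$$\overline{m\mathrm{FDR}}{}'\xrightarrow{P}m\mathrm{FDR}'\ge m\mathrm{FDR},
\qquad \lim_{n\to\infty}|m\mathrm{FDR}-\mathrm{FDR}|=0,$$

which are the full conclusions of those theorems. More generally, the errors in (4) and (5) vanish whenever $(\nu+1)/m\to0$. The voxels need not be identically distributed, and $\nu$ may grow with $n$.

### C. The Coherency Assumption

In [4], $\gamma_{2i}$ is displayed both as $\tau(Z_i)$ and as the probability of the null given a noncontextual rejection. These differ in general, since the first is random and the second is a number. We have adopted the first, which is the one used in the proof in [4]. Appendix B shows that the claim $m\mathrm{FDR}'\ge m\mathrm{FDR}$ is false under the second, so this choice loses no valid statement.

## IV. A RATIO INEQUALITY

Theorems 1 and 2 both come from the following lemma.

**Lemma 3.** *Let $r_i\in\{0,1\}$ and $w_i\in[0,1]$ be random variables such that the pairs $(r_i,w_i)$ have $\nu$-limited dependence. Put $R=\sum_i r_i$ and $X=\sum_i r_iw_i$, and suppose that $m=\mathbb{E}R>0$. Then $Q=X/R$ and $q=\mathbb{E}X/m$ satisfy*

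$$\mathbb{E}(Q-q)^2\le\frac{\nu+1}{m}.$$

The Taylor argument of [4] also gives an error of order $1/n$ for $|m\mathrm{FDR}-\mathrm{FDR}|$, although this rate is not part of the stated theorems. The next result, which is not needed for Theorems 1 and 2, recovers it with an explicit constant. Its proof adapts the Cauchy–Schwarz argument that de Caen [13] used for the probability of a union.

**Proposition 4.** *Under the assumptions of Lemma 3,*

$$|\mathbb{E}Q-q|\le\frac{\nu+1}{m+\nu+1}.$$

*In particular, $|m\mathrm{FDR}-\mathrm{FDR}|\le(\nu+1)/(m+\nu+1)$ in the setting of either Theorem 1 or Theorem 2, without any coherency assumption.*

## V. CONCLUSION

For fixed thresholds and known parameters, the consistency of the MRF-FDR estimator for $m\mathrm{FDR}'$ and the agreement of the FDR with the mFDR are two cases of one inequality. They differ only in whether a rejected voxel is weighted by $\tau(Z_i)$ or by $1-H_i$. The normal mixture and the form of the MRF play no part in that inequality, and coherency is needed only to order the two limits. Finite-sample bounds for estimated parameters and data-dependent thresholds would require additional arguments.

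## APPENDIX A
## PROOFS OF THEOREMS

### Proof of Lemma 3

Write $X_i=r_iw_i\in[0,1]$. For each $i$, the covariance $\operatorname{cov}(X_i,X_j)$ vanishes for all but at most $\nu+1$ indices $j$, and it never exceeds $\mathbb{E}(X_iX_j)\le\mathbb{E}X_i$. Summing over $i$ and $j$, and arguing likewise for $Y=R-X=\sum_i r_i(1-w_i)$, we get

$$\operatorname{var}X\le(\nu+1)\,\mathbb{E}X,\qquad \operatorname{var}Y\le(\nu+1)\,\mathbb{E}Y .$$

We have $(1-Q)X=QY$, even when $R=0$. Since $m=\mathbb{E}X+\mathbb{E}Y$, it follows that

$$m(Q-q)=(1-Q)(X-\mathbb{E}X)+Q(\mathbb{E}Y-Y).$$

As $0\le Q\le1$, the right side lies between $X-\mathbb{E}X$ and $\mathbb{E}Y-Y$, so its square is at most the sum of their squares. Therefore

$$m^2\,\mathbb{E}(Q-q)^2\le\operatorname{var}X+\operatorname{var}Y\le(\nu+1)\,m. \qquad\blacksquare$$

### Proof of Theorem 2

Apply Lemma 3 twice. In both cases $(r_i,w_i)$ is a function of $(Z_{(i)},H_i)$, so the dependence condition holds.

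With $w_i=\tau(Z_i)$, we have $Q=\overline{m\mathrm{FDR}}{}'$ and $q=m\mathrm{FDR}'$, which gives (4).

With $w_i=1-H_i$, we have $\mathbb{E}Q=\mathrm{FDR}$ and $q=m\mathrm{FDR}$. Since $(\mathbb{E}Q-q)^2\le\mathbb{E}(Q-q)^2$, this gives (5).

Finally, coherency implies

$$\mathbb{E}\{r_i(1-H_i)\}=\mathbb{E}(r_i\gamma_{1i})\le\mathbb{E}\{r_i\tau(Z_i)\}.$$

Summing over $i$ and dividing by $m$ gives $m\mathrm{FDR}\le m\mathrm{FDR}'$. $\blacksquare$

### Proof of Theorem 1

Use the same two choices of $w_i$, for which $(r_i,w_i)$ is now a function of $(Z_i,H_i)$. Because $r_i$ is a function of $Z_i$, conditioning on $Z_i$ gives $\mathbb{E}\{r_i(1-H_i)\}=\mathbb{E}\{r_i\tau(Z_i)\}$. Thus $q=m\mathrm{FDR}$ for both choices. $\blacksquare$

### Proof of Proposition 4

Keep the notation of the proof of Lemma 3. For each $i$, we have $\mathbb{E}(X_ir_j)=\mathbb{E}X_i\,\mathbb{E}r_j$ for all but at most $\nu+1$ indices $j$, and $\mathbb{E}(X_ir_j)\le\mathbb{E}X_i$ for the rest. Hence $\mathbb{E}(XR)\le(m+\nu+1)\,\mathbb{E}X$. Since $X^2=Q\cdot XR$, the Cauchy–Schwarz inequality gives

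$$(\mathbb{E}X)^2\le\mathbb{E}Q\;\mathbb{E}(XR)\le(m+\nu+1)\,\mathbb{E}Q\;\mathbb{E}X .$$

With $\lambda=m/(m+\nu+1)$, this yields $\mathbb{E}Q\ge\lambda q$, which also holds trivially if $\mathbb{E}X=0$. The same argument, applied to $Y^2=(1-Q)\cdot YR$, yields $1-\mathbb{E}Q\ge\lambda(1-q)$. Together these give

$$-(1-\lambda)\,q\le\mathbb{E}Q-q\le(1-\lambda)(1-q),$$

and so $|\mathbb{E}Q-q|\le1-\lambda$. The last assertion is the case $w_i=1-H_i$. $\blacksquare$

## APPENDIX B
## THE ALTERNATIVE READING OF COHERENCY

This appendix only supports the remark in Section III-C. It is not used in the proofs above.

Arrange the voxels in independent, identically distributed pairs, so that each voxel has its partner as its only neighbor. Within a pair $\{i,i'\}$, let $H_i$ and $H_{i'}$ be fair Bernoulli variables and let $\varepsilon\sim N(0,1)$, all three being independent. Set

$$Z_i=2H_i+\varepsilon,\qquad Z_{i'}=2H_{i'}+\varepsilon .$$

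Then $\tau(z)=1/(1+e^{2z-2})$ and $T_i=I\{Z_i>1\}$. Given $\varepsilon$, the variables $T_i$ and $T_{i'}$ are independent with common mean

$$h(\varepsilon)=\tfrac12 I\{\varepsilon>-1\}+\tfrac12 I\{\varepsilon>1\}.$$

They are therefore exchangeable and positively correlated, and all four outcomes have positive probability. Hence they follow (2) with some $b>0$.

Take $c_1=1$, and take $c_2$ strictly between the two values of $\xi$. Rule (1) then rejects every voxel, while rule (3) is $r_i=T_{i'}$, which is independent of $H_i$. The probability of the null given rejection is $1/2$ under both rules. Thus the second reading of coherency holds, as do the dependence assumption (with $\nu=1$) and the constancy assumptions of [4]. Also, $m\mathrm{FDR}=1/2$.

However, $u(\varepsilon)=\mathbb{E}\{\tau(Z_i)\mid\varepsilon\}$ is strictly decreasing and has mean $1/2$, whereas $h$ is nondecreasing and nonconstant. Their covariance is negative, so

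$$m\mathrm{FDR}'=\frac{\mathbb{E}\{h(\varepsilon)u(\varepsilon)\}}{\mathbb{E}h(\varepsilon)}<\frac12=m\mathrm{FDR}.$$
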